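# Sharp bounds on the work of external forces under strength reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indirect continuation in the shear strength reduction method is controlled by the work of external forces, which is expected to grow as the material is weakened. We determine how much this work can decrease. For two nested convex yield sets, we find the exact worst ratio of the two works over all structures. It follows that uniform scaling is the only continuous reduction law for which the work is always monotone. For Mohr–Coulomb soils without tensile stresses, doubling the reduction factor never decreases the work, and the number two is optimal. This bound also holds in incremental plasticity. If tension is admitted, every positive continuous function is a uniform limit of work curves of homogeneous Mohr–Coulomb bodies in 3D.

## 1. Introduction

The *shear strength reduction* (SSR) method is a standard way to compute the factor of safety of a slope, see [7, 15]. The cohesion $c$ and the friction coefficient $\tan\phi$ of an elasto-plastic (EP) model are divided by a factor $\lambda$, which grows until equilibrium is lost. In the *limit load* (LL) method, the material is kept and the load is scaled.

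Near collapse, it is convenient to control the computation by the work $b^\top u$, where $b$ is the load vector and $u$ is the displacement. For the LL method, this indirect continuation was developed in [16, 8]. Sysala, Béreš, Bérešová, Haslinger, Kružík and Luber [13] extended it to the SSR method, see also [14]. Their analysis [13, Section 5.2] uses the assumption

$$(\mathcal B_8)_\lambda\qquad b^\top u_1\le b^\top u_2\quad\text{whenever } u_1,u_2 \text{ are solutions for factors }\lambda_1<\lambda_2 .$$

It is described there as expected in applications, and it is not derived from the model.

In this paper, we ask the quantitative question behind this assumption: *by what factor can the work drop when the material is weakened?* The answer has three parts.

First, let two yield sets satisfy $\eta M_1\subset M_2\subset\theta M_1$ with optimal $\eta\le\theta\le1$. We prove that the work is monotone in every structure if and only if $\theta(2-\eta)\le 1$. Otherwise, the infimum of $b^\top u_2/b^\top u_1$ over all structures is

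$$\frac{1-\theta}{1-\eta}\Big(\sqrt\theta+\sqrt{\theta-\eta}\Big)^2 .$$

This identifies all continuous reduction laws that guarantee $(\mathcal B_8)_\lambda$.

Second, for Mohr–Coulomb (MC) soils without tensile stresses and $\theta=\lambda_1/\lambda_2\ge1/2$, the sharp constant is $4\theta(1-\theta)$. It is approached by a layered slope under vertical forces. For instance, the passage from $\lambda=1$ to $\lambda=1.2$ can lower the work to almost $5/9$ of its value, but no further. The same lower bound holds in the path-dependent EP model.

Third, without a restriction on tension, the work curve of a homogeneous MC body can have any shape, up to an arbitrarily small error, on all sufficiently fine meshes.

A drop of the work is a relative of the Braess paradox [1], whose mechanical version is due to Cohen and Horowitz [5]. The closest results known to us concern networks. Calvert and Keady [2] relate the absence of the paradox to power laws. Roughgarden and Tardos [12] bound the cost of an equilibrium by that of any flow carrying twice the traffic. Our way of testing a variational inequality parallels [4]. In plasticity, bounds on dissipation and displacements in terms of a safe stress field go back to Koiter [9] and Ponter [11], and Section 4 starts from their argument. We are not aware of an earlier sharp comparison of the works for two yield sets.

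Section 2 introduces the abstract problem. Section 3 compares two yield sets, and Section 4 treats the incremental model. Section 5 applies the results to the SSR method. Section 6 constructs bodies with prescribed work curves, and Section 7 concludes the paper.

## 2. Abstract problem and auxiliary results

Let $Y$ be a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We always assume:

- $(\mathcal H_1)$ *$G\colon\mathbb R^n\to Y$ is linear and injective, and $b\in\mathbb R^n\setminus\{0\}$.*
- $(\mathcal H_2)$ *$P\subset Y$ is closed and convex, and $0\in P$.*

The convex function

$$\mathcal I(v)=\max_{\tau\in P}\Big\{\langle\tau,Gv\rangle-\tfrac12\|\tau\|^2\Big\}$$

has the gradient $F(v)=G^*\Pi_P(Gv)$, where $\Pi_P$ is the projection onto $P$, see [10]. A *solution* is a vector $u$ with $F(u)=b$, that is, a minimizer of $\mathcal I(v)-b^\top v$. Equivalently, $u$ and its *stress* $\sigma$ satisfy

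$$\sigma\in P,\qquad G^*\sigma=b,\qquad \langle Gu-\sigma,\tau-\sigma\rangle\le0\quad\text{for all }\tau\in P. \tag{2.1}$$

Its *work* is $W=b^\top u$.

**Remark 1.** (EP interpretation.) Take $Y=L^2(\Omega;\mathbb R^{3\times3}_{sym})$ with $\langle\sigma,\tau\rangle=\int_\Omega\mathbb D^{-1}\sigma:\tau\,dx$, where $\mathbb D$ is the elastic tensor. Let $Gv=\mathbb D\varepsilon(v)$ on a finite element space, and let $P$ consist of the fields with values in the yield set. Then (2.1) is the discretized static problem of [13, Section 6].

We shall compute works by means of the function

$$g(t):=\inf\{\|\tau\|\ |\ \tau\in P,\ G^*\tau=tb\}.$$

**Lemma 2.1.** *Every solution satisfies $\|\sigma\|=g(1)>0$, $W\ge\|\sigma\|^2$, and*

$$g(t)\ge\|\sigma\|+(t-1)\frac{W}{\|\sigma\|}\quad\text{for all }t\ge0. \tag{2.2}$$

*Proof.* We have $\sigma\ne0$ because $b\ne0$. If $\tau\in P$ and $G^*\tau=tb$, then (2.1) gives

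$$(t-1)W=\langle Gu,\tau-\sigma\rangle\le\langle\sigma,\tau-\sigma\rangle\le\|\sigma\|\,(\|\tau\|-\|\sigma\|).$$

This is (2.2). The choices $t=1$ and $t=0$ give the other statements. ∎

In particular, for $\delta\in(0,1)$,

$$g(1)\,\frac{g(1)-g(1-\delta)}{\delta}\le W\le g(1)\,\frac{g(1+\delta)-g(1)}{\delta}. \tag{2.3}$$

Hence, if the functions $g$ of a sequence of problems converge pointwise near $t=1$ to an affine function $S$, then the works of any solutions converge to $S(1)S'(1)$.

**Lemma 2.2.** *Let $G^*\tau=b$, $\epsilon>0$, and $\tau+\epsilon Gv\in P$ whenever $\|Gv\|=1$. Then a solution exists.*

*Proof.* Inserting $\tau+\epsilon Gv/\|Gv\|$ into the definition of $\mathcal I$, we obtain $\mathcal I(v)-b^\top v\ge\epsilon\|Gv\|-\frac12(\|\tau\|+\epsilon)^2$. The minimized function is thus coercive. ∎

## 3. Comparison of two yield sets

We fix $Y,G,b$ and consider two sets $P_1,P_2$. The corresponding solutions, stresses and works are denoted by $u_k,\sigma_k,W_k$. Uniqueness of $u_k$ is not required.

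### 3.1. The lower bound

For $0\le\eta\le\theta\le1$ with $\eta<1$, define

$$R(\eta,\theta):=\begin{cases}1,&\theta(2-\eta)\le1,\\[1mm] \dfrac{1-\theta}{1-\eta}\big(\sqrt\theta+\sqrt{\theta-\eta}\big)^2,&\theta(2-\eta)>1.\end{cases}$$

Thus $R(0,\theta)$ equals $1$ for $\theta\le1/2$ and $4\theta(1-\theta)$ for $\theta\ge1/2$. We also need the function

$$Q(d):=\frac{\big(\theta+(1-\theta)d\big)\big(\theta-\eta+(1-\theta)d\big)}{(1-\eta)\,d},\qquad d\geq 1.$$

We have $(1-\eta)Q(d)=\theta(\theta-\eta)/d+(1-\theta)(2\theta-\eta)+(1-\theta)^2d$. So $Q$ is convex, $Q(1)=1$ and $(1-\eta)Q'(1)=1-\theta(2-\eta)$. Minimization gives

$$\inf_{d>1}Q(d)=R(\eta,\theta), \tag{3.1}$$

and $R(\eta,\theta)<1$ exactly when $\theta(2-\eta)>1$.

**Theorem 3.1.** *Let $\eta,\theta$ be as above. If $\sigma_2\in\theta P_1$ and $\eta\sigma_1\in P_2$, then $W_2\ge R(\eta,\theta)\,W_1$.*

*Proof.* Note that $\theta>0$, since $\sigma_2\neq0$. Set $d=W_1/\|\sigma_1\|^2\ge1$ and $\gamma=\|\sigma_2\|/\|\sigma_1\|$. We use (2.2) for the first problem with the field $\sigma_2/\theta$ and $t=1/\theta$. We use it for the second problem with the field $\eta\sigma_1$ and $t=\eta$. This yields

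$$\gamma\ge\theta+(1-\theta)d\ge1,\qquad (1-\eta)W_2\ge\gamma(\gamma-\eta)\|\sigma_1\|^2 .$$

Therefore,

$$W_2\ge Q(d)\,W_1, \tag{3.2}$$

and (3.1) completes the proof. ∎

### 3.2. Sharpness for every pair of materials

Let $X$ be a finite-dimensional Euclidean space with norm $|\cdot|$. It represents the stresses at one material point. A *structure* consists of a space $Y=X^N$ with $\|\tau\|^2=\sum_i w_i|\tau_i|^2$, $w_i>0$, and of $G,b$ satisfying $(\mathcal H_1)$. A yield set $M\subset X$ defines $P=M^N$, so all points are made of the same material.

Let $M_2\subsetneq M_1\subsetneq X$ be closed and convex, with $0\in\operatorname{int}M_2$. Denote their gauges by $j_k(a)=\inf\{\alpha>0\ |\ a\in\alpha M_k\}$ and set

$$\eta:=\inf_{j_2(a)=1}j_1(a),\qquad\theta:=\sup_{j_2(a)=1}j_1(a). \tag{3.3}$$

Then $\eta<1$, $\theta>0$ and $\eta M_1\subset M_2\subset\theta M_1$.

**Theorem 3.2.** *The infimum of $W_2/W_1$ over all structures and their solutions for $M_1$ and $M_2$ equals $R(\eta,\theta)$. Structures with three points suffice to approach it.*

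*Proof.* The lower bound is Theorem 3.1. A small load gives the same elastic solution for both materials, so the infimum is at most one. This settles the case $R(\eta,\theta)=1$, which includes $\eta=\theta$.

Let $\eta<\theta$ and $d_1>1$. By (3.1), it suffices to approach the ratio $Q(d_1)$. Since $Q(d_1)$ is continuous in $(\eta,\theta)$, we may replace $\eta,\theta$ with nearby attained values. So let

$$j_2(a_1)=j_2(a_2)=1,\qquad j_1(a_1)=\theta,\qquad j_1(a_2)=\eta .$$

Take any $a_0\ne0$ with $j_2(d_1a_0)<1$. Put $\gamma=\theta+(1-\theta)d_1\in[1,d_1)$ and choose

$$z\in(\gamma,d_1),\qquad d_2>\frac{z-\eta}{1-\eta}\ge z .$$

With $\rho_1=\theta(d_1-1)$ and $\rho_2=d_2-z$, define

$$T(t,s):=\Big(s\,a_0,\ \frac{d_1t-s}{\rho_1}\,a_1,\ \frac{d_2t-s}{\rho_2}\,a_2\Big)\in X^3 .$$

The weights are $w_0=|a_0|^{-2}$ and $w_1=w_2=\kappa$. Let $G$ be an isomorphism onto the orthogonal complement of $T(0,1)$, and let $b=G^*T(1,0)\neq 0$. Then $G^*\tau=tb$ if and only if $\tau=T(t,s)$ for some $s$.

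The inclusion $T(t,s)\in M_k^3$ requires

$$s\ge d_it-\rho_i/j_k(a_i),\qquad i=1,2, \tag{3.4}$$

where the condition is void if $j_k(a_i)=0$. Conversely, (3.4) is sufficient when $0\le s\le\min\{d_1,d_1t,d_2t\}$.

Let $t=1$. For $k=1$, the first bound in (3.4) equals $1$, and the second is less than $1$ by the choice of $d_2$. For $k=2$, the bounds are $\gamma$ and $z$. Hence, for $t$ near one, the least admissible $s$ is

$$S_1(t)=1+d_1(t-1),\qquad S_2(t)=z+d_2(t-1),$$

respectively. For $s$ slightly above $z$, the field $T(1,s)$ is interior to $M_2^3$. Both problems are therefore solvable by Lemma 2.2.

Let $\kappa\to0$. Then $\|T(t,s)\|$ decreases to $|s|$, so that $g_k(t)\to S_k(t)$ near $t=1$. By (2.3), $W_2/W_1\to zd_2/d_1$. This value tends to $Q(d_1)$ as $z\to\gamma$ and $d_2\to(\gamma-\eta)/(1-\eta)$. ∎

For small $\kappa$, the function $s\mapsto\|T(1,s)\|$ increases on $[1,+\infty)$. The stresses in this construction are thus

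$$\sigma_1=T(1,1),\qquad\sigma_2=T(1,z). \tag{3.5}$$

**Remark 2.** (EP interpretation.) Point 0 is a soft support, and points 1 and 2 are two nearly rigid plastic mechanisms. The reduction of strength switches the active mechanism. The support then carries a larger force, but the load does less work on the new mechanism.

### 3.3. Reduction laws with monotone work

**Theorem 3.3.** *Let $\{M_\lambda\}_{\lambda\ge\lambda_0}$ be a strictly decreasing family of closed convex proper subsets of $X$ with $0\in\operatorname{int}M_\lambda$. Let their gauges $j_\lambda(a)$ be continuous in $\lambda$ for every $a$. Then $(\mathcal B_8)_\lambda$ holds for every structure if and only if $M_\lambda=h(\lambda)M_{\lambda_0}$ for a positive function $h$. In this case, $W_1<W_2$ whenever $u_1$ is not purely elastic, i.e., $Gu_1\ne\sigma_1$.*

*Proof.* For scaled sets, we have $\eta=\theta<1$, and (3.2) reads $W_2\ge(\theta+(1-\theta)d)W_1\geq W_1$. If $Gu_1\ne\sigma_1$, a small positive multiple of $Gu_1-\sigma_1$ can be used as $\tau$ in (2.1). This gives $W_1>\|\sigma_1\|^2$, that is, $d>1$.

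Conversely, let $(\mathcal B_8)_\lambda$ hold for every structure. By Theorem 3.2, any two members of the family satisfy $1/\theta-1\ge1-\eta$. Fix $a$ with $j_{\lambda_0}(a)>0$, any $a'\in X$, and a compact interval on which $j_\lambda(a')>0$. Let $\alpha,\alpha'\ge0$ be the increments of $\log j_\lambda(a)$ and $\log j_\lambda(a')$ over a subinterval. For its endpoints, $\theta\ge e^{-\alpha}$ and $\eta\le e^{-\alpha'}$. Hence

$$\alpha e^{\alpha}\ge e^\alpha-1\ge1-e^{-\alpha'}\ge\alpha'e^{-\alpha'} .$$

The same holds with $\alpha$ and $\alpha'$ interchanged. Summing over finer and finer partitions, we see that the two total increments coincide.

So the quotient $j_\lambda(a')/j_\lambda(a)$ is constant on the interval where it is positive, and it vanishes elsewhere. Being continuous, it is constant. The claim follows with $h(\lambda)=j_{\lambda_0}(a)/j_\lambda(a)$. ∎

## 4. Incremental model

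Problem (2.1) ignores the loading history. We now apply the load gradually. An *evolution* is a pair $(u,\sigma)\in H^1(0,1;\mathbb R^n\times Y)$ that vanishes at $t=0$ and satisfies

$$\sigma(t)\in P,\qquad G^*\sigma(t)=tb,\qquad\langle G\dot u(t)-\dot\sigma(t),\tau-\sigma(t)\rangle\le0\quad\text{for all }\tau\in P, \tag{4.1}$$

the inequality being required for a.e. $t$. We set $W=b^\top u(1)$.

**Lemma 4.1.** *Every evolution satisfies $W\ge\|\sigma(1)\|^2$. If $\tau\in P$ and $G^*\tau=mb$ with $m>1$, then*

$$W\le\frac{\|\tau\|^2}{4(m-1)} .$$

*Proof.* Let $\omega(t)=b^\top u(t)$. Test (4.1) with $\sigma(t')$ and let $t'\to t$ from both sides. This gives $\dot\omega=\|\dot\sigma\|^2$ a.e., and the first statement follows from the Cauchy–Schwarz inequality.

Next, let $D(t)=\|\tau-\sigma(t)\|$, which is positive because $m>t$. Testing (4.1) with $\tau$, we obtain

$$(m-t)\,\dot\omega\le\langle\dot\sigma,\tau-\sigma\rangle=-D\dot D. \tag{4.2}$$

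Consequently, $|\dot D|\le\|\dot\sigma\|\le D/(m-t)$. Thus $D/(m-t)$ is nondecreasing, and $\dot\omega\le V^2$ with $V:=D(1)/(m-1)$. Since $\omega\ge0$,

$$\int_0^1\omega\,dt\ge V^{-2}\int_0^1\omega\dot\omega\,dt=\frac{W^2}{2V^2}.$$

Integration of (4.2) by parts now yields

$$\|\tau\|^2\ge D(1)^2+2(m-1)W+2\int_0^1\omega\,dt\ge\Big((m-1)V+\frac WV\Big)^2\ge4(m-1)W.\qquad∎$$

The classical argument discards $D(1)^2$ and $\int\omega\,dt$. It gives only the denominator $2(m-1)$, which is too weak for any monotonicity statement.

**Theorem 4.2.** *If two evolutions for $P_1,P_2$ satisfy $\sigma_2(1)\in\theta P_1$ with $\theta\in(0,1]$, then $W_2\ge R(0,\theta)W_1$. The constant is optimal for every pair $M_1,M_2$ from Section 3.2 for which the infimum in (3.3) is zero and attained.*

*Proof.* The case $\theta=1$ is trivial, and $\theta<1/2$ may be replaced with $1/2$. Lemma 4.1 with $\tau=\sigma_2(1)/\theta$ and $m=1/\theta$ gives

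$$4\theta(1-\theta)W_1\le\|\sigma_2(1)\|^2\le W_2.$$

For optimality, take the structure from the proof of Theorem 3.2 with $\eta=0$. Its elastic stress is $T(t,s_et)$, where $s_e>0$ tends to zero with $\kappa$. For $M_1$, only point 1 reaches the yield surface at first yield, at the time $t_1=(d_1-1)/(d_1-s_e)<1$. For $M_2$ and small $d_2-z$, only point 2 does so, at the time $t_2=(d_2-z)/(d_2-s_e)<1$.

By (3.5), the static stress $\sigma_k$ also lies on the yield surface only at point $k$, and it has the same value there as at time $t_k$. So $Gu_k-\sigma_k$ is normal to $P_k$ along the whole segment between these two stresses. The elastic response on $[0,t_k]$, followed by linear interpolation to $(u_k,\sigma_k)$, is therefore an evolution. Its work equals the static one. ∎

## 5. Application to the Mohr–Coulomb model

### 5.1. Bounds on the work

Let $\mu=\tan\phi$. For $\tau\in\mathbb R^{3\times3}_{sym}$, denote the extreme eigenvalues by $\tau_{\max},\tau_{\min}$ and put $r(\tau)=(\tau_{\max}-\tau_{\min})/2$. The MC set with parameters $c/\lambda$ and $\mu/\lambda$ is

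$$M_\lambda=\{\tau\ |\ k_\lambda r(\tau)+\mu\tau_{\max}\le c\},\qquad k_\lambda=\sqrt{\lambda^2+\mu^2}-\mu. \tag{5.1}$$

Its unconfined compressive strength is $2c/k_\lambda$. For $0<\lambda_1<\lambda_2$ and $\zeta\in[0,1]$, set

$$\theta_\zeta:=\zeta+(1-\zeta)\,k_{\lambda_1}/k_{\lambda_2}.$$

Since $k_\lambda/\lambda$ is nondecreasing, $\theta_0\le\lambda_1/\lambda_2$.

**Theorem 5.1.** *The following statements hold for both the static and the incremental model. In the latter, $\sigma_2$ denotes the final stress.*

*(a) Let $c\ge0$ and $\mu\ge0$ vary arbitrarily in the body. If $(\sigma_2)_{\max}\le0$ everywhere, then*

$$W_2\ge R(0,\lambda_1/\lambda_2)\,W_1 .$$

*In particular, $W_2\ge W_1$ whenever $\lambda_2\ge2\lambda_1$.*

*(b) Let $c,\mu>0$ be constant. If $\mu(\sigma_2)_{\max}\le\zeta c$ everywhere, then $W_2\ge R(0,\theta_\zeta)W_1$. This constant is optimal among structures for all $c,\mu,\zeta,\lambda_1,\lambda_2$.*

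*Proof.* If $\tau\in M_{\lambda_2}$ and $\mu\tau_{\max}\le\zeta c$, then

$$k_{\lambda_1}r(\tau)+\mu\tau_{\max}\le\theta_0(c-\mu\tau_{\max})+\mu\tau_{\max}\le\theta_\zeta c,$$

so $\tau\in\theta_\zeta M_{\lambda_1}$. Both inequalities follow from Theorems 3.1 and 4.2.

For optimality, use the three-point structure with $a_0=-I$ and with $a_1,a_2$ such that

$$\mu(a_1)_{\max}=\zeta c,\quad r(a_1)=\frac{(1-\zeta)c}{k_{\lambda_2}},\qquad r(a_2)=\frac{c}{k_{\lambda_2}-k_{\lambda_1}},\quad\mu(a_2)_{\max}=-k_{\lambda_1}r(a_2).$$

Then $j_2(a_1)=j_2(a_2)=1$, $j_1(a_1)=\theta_\zeta$ and $j_1(a_2)=0$. By (3.5), $\sigma_2=(za_0,\alpha a_1,a_2)$ with $\alpha\in(0,1)$. It thus obeys the restriction on tension. ∎

**Remark 3.** (EP interpretation.) In a homogeneous soil without tension, the work is at least its initial value once the unconfined compressive strength has been halved. With a zero tension cut-off, the proof of (a) is unchanged and its hypothesis is automatic. Further, Theorem 3.1 proves $(\mathcal B_8)_\lambda$ in two extreme cases. For $\phi=0$, the sets are scaled. For $c=0$, they are nested cones, so $P_2\subset\frac12P_1$.

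### 5.2. Example in closed form: a layered slope

We show that the constant in Theorem 5.1(a) is approached by an infinite slope under vertical forces. Let $\theta=\lambda_1/\lambda_2\in(1/2,1)$ and

$$d_0=0,\qquad d_1=\frac{\theta}{1-\theta},\qquad z\in(2\theta,d_1),\qquad d_2=\frac z{1-\theta}.$$

The body is the slab $0<x_3<3$, with period one in $x_1$ and $x_2$. Gravity has the direction $(1,0,-1)$. The bottom is fixed, and the top is anchored against tangential motion. The layers $2-i<x_3<3-i$, $i=0,1,2$, have the parameters

$$c_0=2\lambda_2d_1,\quad c_1=\lambda_1(d_1-1),\quad c_2=0,\qquad\mu_0=\mu_1=0,\quad\mu_2=\frac{\lambda_1d_2}{p+d_2},$$

where $p=2c_0/\lambda_1$. So two clay layers rest on sand. The planes $x_3=3,2,1$ carry the forces $p$, $d_1$, $d_2-d_1$, each multiplied by $(1,0,-1)$. The top layer has shear modulus one. The other two shear moduli and all three bulk moduli equal $1/\kappa$.

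We use continuous displacements that depend only on $x_3$ and are affine in each layer, together with layerwise constant stresses. Equilibrium with $tb$ means that

$$\tau e_3=\big(td_i-s,\ s',\ -t(p+d_i)\big)\quad\text{in layer }i$$

for some reactions $s,s'$. These are also the exact equilibrium conditions, so discrete solutions solve the continuous problem.

A stress in $M_\lambda$ obeys Coulomb's condition $\lambda|\tau_{13}|+\mu\tau_{33}\le c$. Conversely, complete $\tau_{13},\tau_{33}$ by

$$\tau_{12}=\tau_{23}=0,\qquad \tau_{11}=\tau_{33}-2\mu|\tau_{13}|/\lambda,\qquad \tau_{22}=(\tau_{11}+\tau_{33})/2.$$

Then the left-hand side in (5.1) equals $\lambda|\tau_{13}|+\mu\tau_{33}$. Hence $s$ is admissible if and only if

$$\lambda|s|\le c_0,\qquad\lambda|td_1-s|\le c_1,\qquad\lambda|td_2-s|\le t\lambda_1d_2 .$$

Near $t=1$, the least such $s$ is $S_1(t)=1+d_1(t-1)$ for $\lambda_1$, and $S_2(t)=tz$ for $\lambda_2$. For $t=1$ and $s$ slightly above $z$, all inequalities are strict. Both problems are thus solvable by Lemma 2.2.

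The top layer gives $\|\tau\|\ge|s|$, while the completed field has $\|\tau\|^2=s^2+O(\kappa)$. Therefore $g_k\to S_k$ near $t=1$ as $\kappa\to0$, and (2.3) gives $W_2/W_1\to z^2/d_1$. This value tends to $4\theta(1-\theta)$ as $z\to2\theta$.

No tension occurs. In the clay, $\sigma_{\max}\le\sigma_{33}+2r(\sigma)\le-p+2c_0/\lambda_1=0$. In the sand, $\sigma_{\max}\le0$ by (5.1).

## 6. Homogeneous bodies in 3D with a prescribed work curve

For $\zeta=1$, the restriction in Theorem 5.1(b) is void and the constant is zero. We now prove a much stronger statement for ordinary finite element problems. A *column* is a domain

$$\Omega=\operatorname{int}\{x\ |\ |x_1|<A(x_3)/2,\ \ 0<x_2<1,\ \ -L_0<x_3<L\}$$

with a positive step function $A$. The space of displacements is

$$V=\{v\in H^1(\Omega;\mathbb R^3)\ |\ v=0\text{ for }x_3=-L_0,\ \ v_3=0\text{ for }x_3=L\}.$$

A *discretization* is a family of finite-dimensional spaces $V_h\subset V\cap W^{1,\infty}$ such that $\operatorname{dist}_{H^1}(v,V_h)\to0$ as $h\to0$ for each $v\in V$. The discrete problems are those of Remark 1, with exact integration.

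**Theorem 6.1.** *Fix $c,\mu>0$ and an isotropic elastic tensor. Let $f$ be positive and continuous on $[\lambda_-,\lambda_+]\subset(0,+\infty)$, and let $\epsilon>0$. There is a column made of this material, with bounded volume and surface forces, having the following property. For every discretization, all sufficiently small $h$ and all $\lambda\in[\lambda_-,\lambda_+]$, the problem with the yield set $M_\lambda$ is solvable, and every solution satisfies*

$$|b^\top u_\lambda-f(\lambda)|<\epsilon .$$

*Proof.* Dilating the body while keeping the stresses multiplies all works by the cube of the dilation factor. It therefore suffices to approximate $f$ by a constant multiple of the work, and we may assume $f>1$.

Put $H=c/\mu$ and $K=k_\lambda/(k_\lambda+2\mu)$. Then $K$ increases with $\lambda$ over an interval $J=[K_-,K_+]\subset(0,1)$, and (5.1) becomes

$$\tau_{\max}-K\tau_{\min}\le H(1-K). \tag{6.1}$$

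We use $K$ as the parameter, also in $f$. We write $g_h(K,t)$ for the function $g$ of the discrete problem.

*Step 1: the target function.* Let $\alpha=1-K_+$ and $\gamma(K)=K+\alpha K^2$, so that $0<\gamma<1$ on $J$. For $\xi\in J$, the tangent $\ell_\xi(K)=\gamma(K)-\alpha(K-\xi)^2$ is increasing, and $\ell_\xi(1)>1$. Define

$$A_\xi=\frac{f(\xi)-\gamma(\xi)^2}{H(1-\xi)\gamma(\xi)}>0,\qquad q_\xi=H-\frac{1+2\alpha\xi}{A_\xi},\qquad d_\xi=A_\xi H-\alpha\xi^2,$$

$$s_\xi(K,t):=t(d_\xi-KA_\xi q_\xi)-A_\xi H(1-K)=t\,\ell_\xi(K)+(t-1)A_\xi H(1-K).$$

The tensor $N_\xi(t,s):=\operatorname{diag}\big(tq_\xi,\,tq_\xi,\,(td_\xi-s)/A_\xi\big)$ satisfies (6.1) if

$$s_\xi(K,t)\le s\le s_\xi(1/K,t). \tag{6.2}$$

Indeed, these are the inequalities (6.1) for the two possible orderings of its eigenvalues.

Let $S(K,t)=\max_{\xi\in J}s_\xi(K,t)$. Then $S(K,1)=\gamma(K)$ is attained at $\xi=K$, and $\partial_ts_K(K,t)=f(K)/\gamma(K)$. A maximizer $\xi$ at $(K,t)$ satisfies $\alpha(K-\xi)^2=O(|t-1|)$ uniformly in $K$. Moreover, the quotient $(S(K,t)-S(K,1))/(t-1)$ lies between $\partial_ts_K(K,t)$ and $\partial_ts_\xi(K,t)$. By uniform continuity, we can fix $\delta\in(0,1)$ such that

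$$\Big|S(K,1)\,\frac{S(K,1\pm\delta)-S(K,1)}{\pm\delta}-f(K)\Big|<\frac\epsilon2,\qquad 0<S(K,t)<1<s_\xi(1/K,t) \tag{6.3}$$

for all $K,\xi\in J$ and $|t-1|\le\delta$. From now on, $K$ and $t$ lie in these ranges.

By (2.3) and (6.3), it suffices to find, for any given $\beta>0$, a loaded column and a constant $C_0>0$ such that, for small $h$, the discrete problems are solvable and

$$|C_0\,g_h(K,t)-S(K,t)|\le3\beta\quad\text{for all }K,t. \tag{6.4}$$

Choose a finite set $\Xi\subset J$ with $\max_{\xi\in\Xi}s_\xi\ge S-\beta$.

*Step 2: the body and the load.* Take $A_0$ so large that $N_0(t,s):=\operatorname{diag}(0,0,-s/A_0)$ satisfies (6.1) strictly for all $s\in[0,1]$ and $K\in J$. Let $Z_0=[0,+\infty)$. For $\xi\in\Xi$, choose disjoint closed intervals $Z_\xi\subset(-L_0,0)$ of lengths $A_\xi+1$. Choose the step function $A$ equal to $A_\xi$ near $Z_\xi$ for each $\xi\in\Xi\cup\{0\}$.

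For sufficiently small neighbourhoods $U_\xi$ of $Z_\xi$, there are smooth functions $a,\tau^1,\chi$ of $x_3$ such that:

- $0<a\le A$, and $a=A=A_\xi$ on $U_\xi$;
- $\tau^1$ is a diagonal tensor equal to $N_\xi(1,0)$ on $U_\xi$;
- $\chi\ge0$, $\chi=0$ on each $Z_\xi$, and $\chi=1$ outside $\bigcup U_\xi$.

Define the Airy function $\varphi=x_1^2/(2a)+a/8$ for $|x_1|\le a/2$, and $\varphi=|x_1|/2$ otherwise. It is of class $C^{1,1}$. Let $\rho$ be the symmetric field whose only nonzero components are

$$\rho_{11}=\partial_{33}\varphi,\qquad\rho_{13}=\rho_{31}=-\partial_{13}\varphi,\qquad\rho_{33}=\partial_{11}\varphi .$$

It is bounded and divergence free, and it vanishes for $|x_1|>a/2$. In the part of $\Omega$ where $x_3\in U_\xi$, it equals $e_3\otimes e_3/A_\xi$. Consequently, $\int_\Omega\rho:\varepsilon(v)\,dx=0$ for all $v\in V$.

The load is

$$b(v)=\int_\Omega\tau^0:\varepsilon(v)\,dx,\qquad\tau^0=\tau^1-p\chi I,$$

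with a constant $p>0$. It consists of the volume forces $-\operatorname{div}\tau^0$ and the surface forces $\tau^0n$. Each field $t\tau^0-s\rho$ is in equilibrium with $tb$, and it equals $N_\xi(t,s)-tp\chi I$ for $x_3\in U_\xi$.

The pressure term lowers the left-hand side of (6.1) by $(1-K)tp\chi$. We fix $p$ so large that $t\tau^0-s\rho$ satisfies (6.1) outside $\bigcup U_\xi$ with a uniform margin, for all $K,t$ and $s\in[0,1]$. None of these choices depends on $L$. The same applies to the constants $C$ below.

*Step 3: solvability and the upper bound.* By (6.2) and (6.3), the field $\tau^0-\rho$ satisfies (6.1) in $\Omega$ with a uniform margin. Since $V_h\subset W^{1,\infty}$ is finite-dimensional, Lemma 2.2 gives solvability. The field $t\tau^0-S(K,t)\rho$ is also admissible. With Young's modulus $E$, this yields

$$g_h(K,t)^2\le C+\frac{L}{EA_0}S(K,t)^2 .$$

Set $C_0=\sqrt{EA_0/L}$. For large $L$, we obtain $C_0g_h\le S+\beta$ for every $h$.

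*Step 4: the lower bound for the continuous problem.* Let $\tau\in L^2$ satisfy (6.1) a.e. and $\int_\Omega\tau:\varepsilon(v)\,dx=tb(v)$ for all $v\in V$. Put $s=-L^{-1}\int_{x_3>0}\tau_{33}\,dx$. We test equilibrium with the classical Coulomb slip mechanism, see [3].

Fix $\xi\in\Xi$ and let $m_\xi$ be the midpoint of $Z_\xi$. For $x_3\in Z_\xi$, let $\vartheta$ be the truncation of $\frac12+\sqrt Kx_1+x_3-m_\xi$ to $[0,1]$. Extend it by zero below $Z_\xi$ and by one above. It is Lipschitz continuous, and the band $\Sigma=\{0<\vartheta<1\}$ has volume $A_\xi$. The function

$$v=\vartheta\,(-\sqrt K,0,1)-L^{-1}\max\{x_3,0\}\,e_3$$

belongs to $V$. Its strain is $\operatorname{diag}(-K,0,1)$ in $\Sigma$, equals $-e_3\otimes e_3/L$ for $x_3>0$, and vanishes elsewhere. Since $\tau^0=0$ for $x_3>0$, equilibrium gives

$$s+\int_\Sigma(\tau_{33}-K\tau_{11})\,dx=t(d_\xi-KA_\xi q_\xi).$$

By (6.1), the integrand is at most $H(1-K)$. So $s\ge s_\xi(K,t)$ for each $\xi\in\Xi$, and thus $s\ge S(K,t)-\beta$.

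Next, let $L>1$ and test with $\min\{\max\{x_3,0\},1\}\,(x_1,x_2,0)\in V$. The load vanishes on this function, and we obtain

$$\Big|\int_{x_3>0}(\tau_{11}+\tau_{22})\,dx\Big|\le C\|\tau\| .$$

Now take the scalar product of $\tau$ with the field equal to $-e_3\otimes e_3$ for $x_3>0$ and to zero elsewhere. We have $\mathbb D^{-1}(e_3\otimes e_3)=E^{-1}\operatorname{diag}(-\nu,-\nu,1)$, where $\nu$ is Poisson's ratio. The Cauchy–Schwarz inequality therefore gives

$$Ls-C\|\tau\|\le\sqrt{EA_0L}\,\|\tau\| .$$

We fix $L$ so large that the bound of Step 3 holds and that this inequality implies

$$C_0\|\tau\|\ge S(K,t)-2\beta. \tag{6.5}$$

*Step 5: the lower bound for the discrete problems.* Suppose that (6.4) fails along a sequence $h\to0$. By Step 3, there are $K_h,t_h$ and fields $\tau_h$, admissible for $K_h$ and in equilibrium with $t_hb$ on $V_h$, such that

$$C_0\|\tau_h\|<S(K_h,t_h)-3\beta.$$

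For a subsequence, $K_h\to K$, $t_h\to t$ and $\tau_h\rightharpoonup\tau$ in $L^2$. By the approximation property of $V_h$, the limit is in equilibrium with $tb$ on $V$. The yield sets are closed, convex and decreasing in $K$. Hence $\tau$ is admissible for every $K'\in(0,K)$, and thus for $K$. Weak lower semicontinuity gives $C_0\|\tau\|\le S(K,t)-3\beta$, which contradicts (6.5). ∎

**Remark 4.** (EP interpretation.) An oscillating $f$ gives a work curve with as many drops as we wish, each of arbitrarily large relative depth. They persist under mesh refinement. By Theorem 5.1, any drop below the factor $R(0,\lambda_1/\lambda_2)$ must involve tensile stresses.

## 7. Conclusion

We have determined how far the assumption $(\mathcal B_8)_\lambda$ can fail. The main findings are the following.

1. The worst loss of work depends on two nested yield sets only through the numbers $\eta$ and $\theta$, and it is given by $R(\eta,\theta)$. For yield sets containing the origin in their interior, the only continuous reduction law with no loss is uniform scaling, which is equivalent to the LL method.
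2. For MC soils without tension, the work is monotone along any sequence of reduction factors that at least double at each step. This holds in both the static and the incremental model, and no smaller ratio suffices.
3. If tension is allowed, the work curves of homogeneous MC bodies approximate every positive continuous function.

Two questions remain open. The examples use layers or specially chosen loads, so they do not decide $(\mathcal B_8)_\lambda$ for a homogeneous slope loaded only by its own weight. For the incremental model, the optimal constant for $\eta>0$ is not determined here.
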